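\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}

\title{Global optimality of the sequential approach\\ to speed planning under jerk constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimum-time speed planning along a fixed path with bounds on velocity, acceleration and jerk. Consolini, Locatelli and Minari solve the discretized problem, which is non-convex, by a sequential convex algorithm, and their main theorem states convergence to a KKT point. We prove that on fine grids the limit is the global minimizer. More precisely, let $h$ be the grid step and $J$ the jerk bound. If the speed limit is at least $30(h^2J)^{1/3}$ at all interior grid points, then the problem has exactly one KKT point, and the algorithm converges to it at a linear rate, whatever its starting point. Nothing is assumed about the shape of the speed limit, the acceleration bound or the length of the path. The condition is sharp up to the constant: with $0.89$ in place of $30$ there are local minimizers which are not global.
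\end{abstract}

\section{Introduction}

Once the path of a vehicle has been chosen, one has to decide how fast to travel along it. With bounds on velocity and acceleration only, the minimum-time problem is convex in the squared speed. A bound on the jerk makes it non-convex, and the methods which are fast enough for repeated use are then local ones. One of them is the Sequential Convex Algorithm (SCA) of Consolini, Locatelli and Minari~\cite{CLM}. Theorem~1 of that paper states that SCA converges to a Karush--Kuhn--Tucker (KKT) point. It does not say how the travel time at this point compares with the optimal one, whether the point depends on the initial guess, or how fast it is approached. In this paper we answer these questions.

\subsection*{Problem Statement}

The path is sampled at $n\ge4$ nodes with step $h$, and $w_j$ is the squared speed at node $j$. The nodes $2,\dots,n-1$ are called \emph{interior}. The data are the acceleration bound $A>0$, the jerk bound $J>0$ and the squared speed limits $u_j$, which are positive at interior nodes, while $u_1=u_n=0$. We write
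\[
D_j=w_{j+1}-w_j,\qquad \Delta w_j=w_{j-1}-2w_j+w_{j+1},\qquad m_j=m_j(\wb)=\frac{w_{j-1}+w_{j+1}}2 .
\]
The following is Problem~2 of~\cite{CLM}.

\begin{problem}[Discretized speed planning under jerk constraints]\label{prob}
\begin{align*}
\min_{\wb\in\mathbb R^n}\ &\sum_{j=1}^{n-1}\frac{2h}{\sqrt{w_j}+\sqrt{w_{j+1}}}\\
&0\le\wb\le\ub,\\
&|D_j|\le 2hA, && j=1,\dots,n-1,\\
&|\Delta w_j|\sqrt{m_j}\le 2h^2J, && j=2,\dots,n-1.
\end{align*}
\end{problem}

We denote the feasible region by $\Omega$, and by $\Omega_+$ the set of feasible points with positive interior components. The objective is differentiable only at such points, so KKT points belong to $\Omega_+$ by definition. As in~\cite{CLM}, the upper and lower bounds on $\Delta w_j$ are called PAR and NAR (positive and negative acceleration rate) constraints.

\subsection*{Main result}

Suppose that
\begin{equation}\label{eq:mesh}
\min_{2\le j\le n-1}\sqrt{u_j}\ \ge\ 30\,(h^2J)^{1/3}.
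\end{equation}
We prove (Theorem~\ref{thm:main}) that Problem~\ref{prob} then has \emph{exactly one KKT point}, that this point is the \emph{global minimizer}, and that SCA converges to it at a \emph{linear rate}.

On a path of bounded curvature the speed limit is bounded away from zero, so \eqref{eq:mesh} holds on all sufficiently fine grids. For instance, take a path of $60$\,m, $J=0.5\,$ms$^{-3}$ and a lowest squared speed limit of $24.5\,$m$^2$s$^{-2}$, the value given by the curvature of the second path in Experiment~3 of~\cite{CLM}. Then \eqref{eq:mesh} holds for $n\ge635$. The proof has three parts.

\medskip\noindent
{\bf Bounds on the multipliers.} At every KKT point of every instance, the suitably normalized NAR multipliers are at most $7/10$ (Section~\ref{sec:nar}). Where the speed limit is not active, the PAR multipliers are at most $1$ plus an explicit discretization error (Section~\ref{sec:par}).

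\medskip\noindent
{\bf A second-order condition.} Under \eqref{eq:mesh}, these bounds imply that every KKT point satisfies the strong second-order sufficient condition (Section~\ref{sec:second}).

\medskip\noindent
{\bf From local to global.} Every KKT point then has an open basin of attraction for SCA. The basins partition the connected set $\Omega_+$, so there is only one (Appendix~\ref{app:main}).

\medskip\noindent
In Section~\ref{sec:example} we show that the result is false if $30$ is replaced by $0.89$.

\subsection*{Comparison with existing literature}

Repeated linearization of the concave part of the jerk constraints was used in~\cite{Deb} and, for Problem~\ref{prob}, in~\cite{CLM}. The general theory of such methods (see, e.g., \cite{TD,BP,YPL}) gives convergence to stationary points, and rates under regularity assumptions. It does not give global optimality.

The closest results on global optimality are in~\cite{CL,CD}. They concern a variant of Problem~\ref{prob} in which both the travel time and the jerk are evaluated with the central sample $\sqrt{w_j}$. Consolini and Locatelli~\cite{CL} introduce a convex relaxation, prove that it is exact under some assumptions, give an exactness condition in terms of an optimal dual solution, and conjecture exactness in general. Chen and Ding~\cite{CD}, who also treat multi-axis systems, evaluate the dual of this relaxation at the multipliers of a computed KKT point. They obtain a lower bound on the optimal time and a sign test which, when passed, certifies that point. This is a check made after the problem has been solved, and it is not guaranteed to succeed.

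From these two works we take the idea that the convexity of the travel time outweighs the concavity of the jerk constraints as long as the normalized multipliers do not exceed one. Our task is to bound the multipliers in advance. Moreover, in Problem~\ref{prob} the Lagrangian is in general not convex even when they are below one, so we have to work on the tangent space of the active constraints. The tools used along the way are classical: Sturm comparison, a Numerov-type correction and the Euler--Maclaurin formula.

\subsection*{Statement of contribution}

To our knowledge, Theorem~\ref{thm:main} is the first guarantee of global optimality for a local method for jerk-limited speed planning which holds for an arbitrary speed limit profile and can be checked directly on the data. Since it concerns all KKT points, it also applies to any other solver which returns one. The rate we prove is asymptotic, with a factor that depends on the instance. We make no claim about the central-sample discretization or about the conjecture of~\cite{CL}.

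\section{The sequential algorithm and its KKT points}\label{sec:alg}

We divide $\wb$ and $\ub$ by $(2h^2J)^{2/3}$ and drop a constant factor from the objective. With $g(x)=x^{-1/2}$ and $a=2hA(2h^2J)^{-2/3}$, Problem~\ref{prob} becomes
\begin{equation}\label{eq:scaled}
\min f(\wb)=\sum_{j=1}^{n-1}\frac{2}{\sqrt{w_j}+\sqrt{w_{j+1}}},\qquad 0\le\wb\le\ub,\quad |D_j|\le a,\quad \pm\Delta w_j-g(m_j)\le0 .
\end{equation}
We use these units from now on. Condition \eqref{eq:mesh} implies $u_j>23^2$ at all interior nodes.

Let $\wb\in\Omega$ have all $m_j(\wb)>0$. Linearizing the jerk constraints of \eqref{eq:scaled} at $\wb$ gives the polytope
\[
\Omega(\wb)=\Big\{\zb:\ 0\le\zb\le\ub,\ \ |z_{j+1}-z_j|\le a,\ \ |\Delta z_j|\le\frac{g(m_j(\wb))}2\Big(3-\frac{m_j(\zb)}{m_j(\wb)}\Big)\Big\}.
\]
Since $g$ is convex, $\wb\in\Omega(\wb)\subseteq\Omega$. Algorithm SCA is the iteration
\begin{equation}\label{eq:sca}
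\wb^{(k+1)}=S(\wb^{(k)}),\qquad S(\wb)=\arg\min\{f(\zb):\zb\in\Omega(\wb)\}.
\end{equation}
This is the iteration to which Theorem~1 of~\cite{CLM} refers. That theorem allows finitely many initial steps of another kind, which only change the starting point of \eqref{eq:sca}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:mesh}.
\begin{enumerate}
\item[(i)] Problem~\ref{prob} has exactly one KKT point $\wb^*$. It is the global minimizer and the only local minimizer.
\item[(ii)] For every $\wb^{(0)}\in\Omega$ at which the linearization is defined, the sequence \eqref{eq:sca} converges to $\wb^*$.
\item[(iii)] There is $\kappa\in(0,1)$, independent of $\wb^{(0)}$, such that for all large $k$
\[
f(\wb^{(k+1)})-f(\wb^*)\le\kappa\,\big(f(\wb^{(k)})-f(\wb^*)\big).
\]
Moreover, $\|\wb^{(k)}-\wb^*\|=O(\kappa^{k/2})$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

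\begin{remark}
We assume neither linear independence of the active constraints nor strict complementarity, and the proof does not use Theorem~1 of~\cite{CLM}.
\end{remark}

Up to the end of Section~\ref{sec:second} we fix a KKT point $\wb$ and a vector of multipliers. Put $v_j=\sqrt{w_j}$, $\varphi(x)=(1+x)^{-2}$ and, at interior nodes,
\[
g_j=g(w_j),\qquad y_j=w_j^{-3/2},\qquad \varepsilon_j=\tfrac14m_j^{-3/2},\qquad \rho_j=\sqrt{w_j/m_j},
\]
so that $y_j=4\varepsilon_j/\rho_j^3$. We omit the index when it is clear, and we write $[x]_+=\max\{x,0\}$. We have
\[
-\frac{\partial f}{\partial w_j}=F_j=F_j^-+F_j^+,\qquad F_j^\pm=\frac1{v_j(v_j+v_{j\pm1})^2}=y_j\,\varphi(v_{j\pm1}/v_j)\le y_j .
\]
The function $t\mapsto\varphi(\sqrt t)$ is convex. Also, $F_j^\pm=\frac12\int_0^1(1-t)((1-t)w_j+tw_{j\pm1})^{-3/2}dt$. So, if $j\pm1$ is interior, convexity of $x^{-3/2}$ gives
\begin{equation}\label{eq:numerov}
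F_j^\pm\le y_j/4+(y_{j\pm1}-y_j)/12 .
\end{equation}

Let $p_j$ be the PAR multiplier minus the NAR multiplier at node $j$, and let $\gamma_j$ be the multiplier of $D_j\le a$ minus that of $-D_j\le a$. In each pair at most one multiplier is nonzero. Let $\nu_j\ge0$ be the multiplier of $w_j\le u_j$. An interior node is \emph{pinned} if $\nu_j>0$ and \emph{free} otherwise. Let $\PP=\{j:p_j>0\}$ and $\NN=\{j:p_j<0\}$. A \emph{run} of one of these sets is a maximal subset of consecutive nodes. By complementarity, $\rho_j^2=1-2\varepsilon_j$ on $\PP$, $\rho_j^2=1+2\varepsilon_j$ on $\NN$, and
\begin{equation}\label{eq:gamma}
\Delta w_j>0\ \Rightarrow\ \gamma_{j-1}\le0\le\gamma_j,\qquad\quad \Delta w_j<0\ \Rightarrow\ \gamma_j\le0\le\gamma_{j-1}.
\end{equation}
Stationarity at an interior node reads
\begin{equation}\label{eq:stat}
\sum_{i=j\pm1}(p_i+\varepsilon_i|p_i|)-2p_j+\gamma_{j-1}-\gamma_j+\nu_j=F_j,
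\end{equation}
where terms with $i\in\{1,n\}$ are zero. For $j\in\NN$ put $c_j=|p_j|[1-\varepsilon_j]_+$ and $e_j=|p_j|[\varepsilon_j-1]_+$, and put $c_j=e_j=0$ at all other nodes. Put $b_j=(1+\varepsilon_j)p_j$ on $\PP$ and $b_j=-c_j$ elsewhere. In terms of the \emph{flux} $\psi_j=b_j-b_{j+1}+\gamma_j$, equation \eqref{eq:stat} becomes
\begin{equation}\label{eq:flux}
\psi_{j-1}-\psi_j+2(b_j-p_j)=F_j-e_{j-1}-e_{j+1}-\nu_j .
\end{equation}
On $\PP$ we have $2(b_j-p_j)=V_jb_j$, where $V_j=2\varepsilon_j/(1+\varepsilon_j)<1$. Elsewhere $2(b_j-p_j)\ge c_jy_j/2$.

Reversing the order of the nodes gives a problem of the same form, so every statement below has a mirror image. We refer to this as \emph{symmetry}.

\section{The multipliers of the acceleration and NAR constraints}\label{sec:nar}

Condition \eqref{eq:mesh} is not needed in this section or in the next one.

\subsection{NAR constraints}

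Let $j\in\NN$. By \eqref{eq:gamma} and \eqref{eq:stat},
\begin{equation}\label{eq:N}
2|p_j|-c_{j-1}-c_{j+1}\le F_j .
\end{equation}
We have $w_j=m_j+g(m_j)/2$. This function of $m_j$ has its minimum at $\varepsilon_j=1$ and is increasing in $m_j$ where $\varepsilon_j<1$. Hence
\begin{equation}\label{eq:Nfacts}
w_j\ge3\cdot4^{-2/3}>1.19,\qquad y_j<0.77,\qquad w_j>w_{j\pm1}/2 .
\end{equation}
If two adjacent nodes belong to $\NN$, both have $\varepsilon\le\frac12$. Indeed, the lower one has $\rho^2\le2$, that is $\varepsilon\le\frac12$, and so it has $w\ge2^{1/3}$. The other one then has $m\ge2^{-2/3}$.

We call $j\in\NN$ \emph{irregular} if $\varepsilon_j>1$, that is, if $e_j>0$. The neighbours of an irregular node have $w\le2m_j<0.8$ and are not in $\NN$.

\begin{lem}\label{lem:irr}
Irregular nodes have $w_j<2$. Moreover, $e_{i-1}+e_{i+1}<F_i$ at every interior node $i$.
\end{lem}
\begin{proof}
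See Appendix~\ref{app:irr}.
\end{proof}

For $j\ge2$ define $R_j=v_j+[D_{j-1}]_+^2/4$. Then
\begin{equation}\label{eq:R}
R_{j+1}\le R_j\qquad\text{if } j\in\NN \text{ or } D_j\le0 .
\end{equation}
This is clear if $D_j\le0$. If $j\in\NN$ and $D_j>0$, then $D_{j-1}\ge D_j+1/v_j$, and so $(D_{j-1}^2-D_j^2)/4\ge D_j/(2v_j)\ge v_{j+1}-v_j$.

\begin{prop}\label{prop:N}
For all $j$ we have $c_j\le\theta:=7/10$.
\end{prop}
\begin{proof}
On $\NN$ we have $\rho^3\ge1+3\varepsilon$. If $\{j\}$ is a run of $\NN$, then \eqref{eq:N} gives $|p_j|\le y_j$, so $c_j\le4\varepsilon[1-\varepsilon]_+/(1+3\varepsilon)\le4/9$.

On a longer run we have $\varepsilon_j\le\frac12$. With $U_j=2\varepsilon_j/(1-\varepsilon_j)$, inequality \eqref{eq:N} reads
\[
(2+U_j)c_j-c_{j-1}-c_{j+1}\le F_j .
\]
Let $\bar v$ be the maximum of $v_j$ over the run. Put $\bar c_j=\frac15+v_j/(2\bar v)\le\theta$ on the run and $\bar c_j=0$ outside. By the discrete maximum principle, it is enough to show that $\bar c$ satisfies the reverse inequality.

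Fix a node $j$ of the run. We have the identity
\[
2v_j-v_{j-1}-v_{j+1}=\frac{g(m_j)}{2v_j}+\frac12\big(D_{j-1}^2F_j^-+D_j^2F_j^+\big).
\]
By \eqref{eq:R} and symmetry, $D_i^2/4+\max\{v_i,v_{i+1}\}\ge\bar v$ for $i=j-1,j$. Moreover,
\[
w_j\Big(\frac{g(m_j)}{2v_j}+U_jv_j\Big)=\frac\rho2+\frac{\rho^3}{2(1-\varepsilon)}\ge\frac{1+\varepsilon-\varepsilon^2/2}2+\frac{(1+3\varepsilon)(1+\varepsilon)}2\ge1+\frac52\varepsilon .
\]
Let $x_\pm=\min\{1,v_{j\pm1}/v_j\}$ and $\xi=2\varphi(x_-)+2\varphi(x_+)-1-\frac52\varepsilon$. Since $x\varphi(x)\le\varphi(1)$, these three facts give $(2+U_j)v_j-v_{j-1}-v_{j+1}\ge2\bar vF_j-\xi/w_j$. Therefore
\[
(2+U_j)\bar c_j-\bar c_{j-1}-\bar c_{j+1}\ge F_j-[\xi]_+\,y_j/2+(U_j+\iota)/5,
\]
where $\iota=1$ at the two extreme nodes of the run and $\iota=0$ at the others. We have to show that $[\xi]_+y_j/2\le(U_j+\iota)/5$.

Let $\Lambda=2-x_-^2-x_+^2$. If both neighbours are lower than $j$, then $\Lambda=4\varepsilon/(1+2\varepsilon)$. So $\Lambda\le1$ in every case.

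If $\iota=0$, then $x_\pm^2\ge\frac12$ by \eqref{eq:Nfacts}. Convexity gives $\varphi(x_\pm)\le\frac14+0.19(1-x_\pm^2)$, so $\xi\le0.38\Lambda-\frac52\varepsilon$. Either $\Lambda\le\frac12$ or $\Lambda\le4\varepsilon$, and thus $\xi<\frac15$. This suffices, because $y_j/2\le2\varepsilon\le U_j$.

If $\iota=1$, convexity gives $\varphi(x_\pm)\le\frac14+\frac34(1-x_\pm^2)$, so $\xi\le\frac32-\frac52\varepsilon$. It then suffices that
\[
\Big(\frac32-\frac52\varepsilon\Big)\frac{2\varepsilon}{1+3\varepsilon}\le\frac{1+2\varepsilon}5 .
\]
This is equivalent to $31\varepsilon^2-10\varepsilon+1\ge0$, which always holds.
\end{proof}

\subsection{Acceleration and NAR constraints}

Next we bound the flux where the speed increases. For $2\le j\le n-2$, define the corrected flux $\chi_j=\psi_j-(y_j-y_{j+1})/12$.

\begin{prop}\label{prop:flux}
Let $2\le j\le n-2$, $D_j>0$ and $j+1\notin\PP$. Then
\[
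\chi_jD_j\le(1-c_{j+1})\,g_j+(\theta-c_{j+1})\,w_j^{-2}/4 .
\]
\end{prop}
\begin{proof}
We use backward induction on $j$. Put $i=j+1$, $\omega=w_j^{-2}/4$ and $\zeta=\psi_i+F_i^+-y_i/4$. By \eqref{eq:numerov} and \eqref{eq:flux}, $\chi_j\le\zeta+(1-c_i)y_i/2$. Since $g_i+y_iD_j/2\le g_j$, it is enough to prove
\begin{equation}\label{eq:zeta}
\zeta D_j\le(1-c_i)g_i+(\theta-c_i)\omega ,
\end{equation}
and we may assume $\zeta>0$. First note that, if $w_{i+1}\ge w_j$ and $D_j>D_i$, then $w_j\le m_i<w_i$ and
\begin{equation}\label{eq:drop}
D_j-D_i=2(w_i-m_i)\le g(m_i)\le g_i+\tfrac12m_i^{-3/2}(w_i-m_i)\le g_i+\tfrac14m_i^{-2}\le g_i+\omega .
\end{equation}

\emph{Case $D_i>0$.} By \eqref{eq:numerov}, $0<\zeta\le\chi_i<\psi_i$. If $i+1\in\PP$, then \eqref{eq:gamma} would give $\psi_i<0$. So $i+1\notin\PP$, and by induction
\[
\zeta D_i\le(1-c_{i+1})g_i+(\theta-c_{i+1})\omega .
\]
If $D_j\le D_i$, then $c_i=0$ and \eqref{eq:zeta} follows. Otherwise $\gamma_i\le0$, so $\zeta\le c_{i+1}-c_i$. Then \eqref{eq:drop} gives $\zeta(D_j-D_i)\le(c_{i+1}-c_i)(g_i+\omega)$, and adding the two bounds gives \eqref{eq:zeta}.

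\emph{Case $D_i\le0$.} We claim that $D_j\le g_i+\omega$. If $w_{i+1}\ge w_j$, this follows from \eqref{eq:drop}. Otherwise $2D_j\le D_j-D_i\le g(m_i)\le\sqrt2g_j$. Hence $g_j\le g_i+y_jD_j/2\le g_i+\sqrt2\,\omega$, and $D_j\le g_j/\sqrt2\le g_i+\omega$.

Now $\gamma_i\le0$, so $\zeta\le c_{i+1}-c_i+y_i(\varphi(v_{i+1}/v_i)-\frac14)$. Also $y_iD_j\le g_i$. There are three possibilities, and each gives \eqref{eq:zeta}.
\begin{itemize}
\item If $i+1\in\NN$, then $\varphi(v_{i+1}/v_i)<0.35$ by \eqref{eq:Nfacts}, so $\zeta D_j\le(\theta-c_i)(g_i+\omega)+g_i/10$.
\item If $i+1\notin\NN$ and $i\in\NN$, then $\zeta\le\frac34y_i-c_i\le\theta-c_i$ by \eqref{eq:Nfacts}.
\item If $i,i+1\notin\NN$, then $\zeta D_j\le\frac34g_i$.\qedhere
\end{itemize}
\end{proof}

\section{The multipliers of the PAR constraints}\label{sec:par}

For $x\ge0$ let $M(x)$ be the positive solution of $M^2-1/(2M)=x$, and put $G=1/M$. The PAR constraint at $j$ is equivalent to $\Delta w_j\le G(w_j)$. On $\PP$ it is an equality, and $M(w_j)=\sqrt{m_j}$. With $\varepsilon=G^3/4$, differentiation gives
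\begin{equation}\label{eq:G}
M'=\frac{G}{2(1+\varepsilon)},\qquad G'=-\frac{2\varepsilon}{1+\varepsilon},\qquad 0<\frac{G''}{G}=\frac{3}{4M^4(1+\varepsilon)^3}\le\frac3{4x^2}.
\end{equation}
In particular $G'(w_j)=-V_j$ on $\PP$, and $x+G(x)$ increases from $G(0)=2^{1/3}$. Define
\[
\Psi(x)=g(x)+\tfrac{7}{40}x^{-2},\qquad \beta(x)=\frac{\Psi(x)}{G(x)},\qquad B(x)=\min\Big\{\beta(x)+\frac{x^{-3/2}}{12},\ \frac73\Big\}.
\]
Since $\beta(x)=(1+\frac7{40}x^{-3/2})(1-2\varepsilon)^{-1/2}$, both $\beta$ and $B$ are nonincreasing. We write $M_j,G_j,\Psi_j,\beta_j,B_j$ for the values at $w_j$.

\begin{prop}\label{prop:P}
If $j\in\PP$ and $D_{j-1}\ge0$, then $b_j\le B_j$. If moreover $j+1\notin\PP$, then
\begin{equation}\label{eq:last}
b_j\le\Psi_j/D_j+y_j/12 .
\end{equation}
\end{prop}
\begin{proof}
Note that $D_j=D_{j-1}+G_j\ge G_j>0$, so $j\le n-2$. Put $z_j=b_j-y_j/12$ and $i=j+1$. We first prove by backward induction that
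\begin{equation}\label{eq:inv}
\chi_jD_{j-1}+z_jG_j\le\Psi_j\qquad\text{and}\qquad z_j\le\beta_j .
\end{equation}
If $i\notin\PP$, then $\psi_j\ge b_j$ by \eqref{eq:gamma}, so $\chi_j\ge z_j$. Proposition~\ref{prop:flux} gives $\chi_jD_j\le\Psi_j$, and both \eqref{eq:last} and \eqref{eq:inv} follow.

If $i\in\PP$, then $\gamma_j=0$ and $\chi_j=z_j-z_i$. By \eqref{eq:numerov} and \eqref{eq:flux}, $\chi_j\le\chi_i+y_i/2-V_iz_i$. We multiply by $D_j$ and use \eqref{eq:inv} at $i$:
\[
\chi_jD_{j-1}+z_jG_j=\chi_jD_j+z_iG_j\le\Psi_i+y_iD_j/2+z_i\,(G_j-G_i-V_iD_j).
\]
The last bracket is nonnegative because $G$ is convex. So we may replace $z_i$ by $\beta_i$, and the right-hand side is at most $\beta_iG_j+(y_i/2-\beta_iV_i)D_j$. On $(0,w_i]$ we have
\[
\Psi''\ge\frac{3\Psi}{4x^2}\ge\frac{3\beta_iG}{4x^2}\ge\beta_iG'' .
\]
Thus $\Psi-\beta_iG$ is convex there. It vanishes at $w_i$, with derivative at most $\beta_iV_i-y_i/2$. Hence $\Psi_j-\beta_iG_j\ge(y_i/2-\beta_iV_i)D_j$, which proves the first inequality in \eqref{eq:inv}. If $\chi_j\ge0$, it implies the second. If $\chi_j<0$, then $z_j<z_i\le\beta_i\le\beta_j$.

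It remains to show that $b_j\le7/3$. We have $w_i\ge w_j+G_j\ge2^{1/3}$, so $y_i\le2^{-1/2}$. Also $\psi_j\le\psi_i+F_i$. If $i\notin\PP$ and $\gamma_i\le0$, then $b_j\le\psi_j\le\theta+2y_i<7/3$. In the two remaining cases $D_i\ge D_j\ge G_i$, and $\psi_j\le\chi_i+\frac54y_i$ by \eqref{eq:numerov}.
\begin{itemize}
\item If $i\notin\PP$ and $\gamma_i>0$, then $i+1\notin\PP$. Proposition~\ref{prop:flux} gives $\chi_i\le\beta_i$, and $b_j\le\psi_j$.
\item If $i\in\PP$, then \eqref{eq:inv} at $i$ gives $\chi_i\le\beta_i-z_i$, and $b_j=b_i+\psi_j$.
\end{itemize}
In both cases $b_j\le\beta_i+\frac43y_i\le(1+\frac7{40}y_i)\sqrt{1+y_i/2}+\frac43y_i<2.26$.
\end{proof}

\begin{lem}\label{lem:FV}
For $j\in\PP$ we have $F_j>V_jB_j$.
\end{lem}
\begin{proof}
By convexity of $\varphi(\sqrt t)$, we have $F_j\ge2y_j\varphi(1/\rho)=8\varepsilon/(\rho(1+\rho)^2)$. Since $(1+\rho)^2\le4(1-\varepsilon)$,
\[
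\frac{F_j}{V_j}\ge\frac1\rho\Big(1+\frac{2\varepsilon}{1-\varepsilon}\Big).
\]
For $\varepsilon\ge\frac14$ this is at least $\frac53\sqrt2>\frac73$. For $\varepsilon\le\frac14$ we use
\begin{equation}\label{eq:B}
B_j\le\frac1\rho\Big(1+\frac{7\varepsilon}{10\rho^3}+\frac{\varepsilon}{3\rho^2}\Big).
\end{equation}
The function $(1-\varepsilon)\big(\frac7{10}\rho^{-3}+\frac13\rho^{-2}\big)$ increases with $\varepsilon$ and is less than $1.99$ at $\varepsilon=\frac14$. This gives the claim.
\end{proof}

\begin{prop}\label{prop:free}
Let $j\in\PP$ be free. Then $b_j\le B_j$, and $j$ has a neighbour in $\PP$ with a strictly larger value of $b$. In particular, every run of $\PP$ contains a pinned node.
\end{prop}
\begin{proof}
By \eqref{eq:gamma}, \eqref{eq:flux} and Lemma~\ref{lem:irr},
\begin{equation}\label{eq:convex}
\Delta b_j+V_jb_j\ge F_j-e_{j-1}-e_{j+1}>0 .
\end{equation}
By Proposition~\ref{prop:P} and symmetry, $b_j\le B_j$ unless $D_{j-1}<0<D_j$. In that exceptional case, the same proposition gives $b\le B_j$ at each neighbour of $j$ which belongs to $\PP$.

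Suppose that one neighbour is not in $\PP$. By \eqref{eq:convex} the other has $b>(2-V_j)b_j>b_j$, and both claims follow. Suppose now that both neighbours are in $\PP$, so that $e_{j\pm1}=0$. In the exceptional case, $(2-V_j)b_j\le2B_j-F_j<(2-V_j)B_j$ by Lemma~\ref{lem:FV}. Thus $b_j\le B_j$ always, and $\Delta b_j\ge F_j-V_jB_j>0$.
\end{proof}

\section{A second-order condition at every KKT point}\label{sec:second}

In this section we assume \eqref{eq:mesh}, so all interior nodes with $w_j\le23^2$ are free. Let $\TT$ be the space of vectors $\db$ with $d_1=d_n=0$ which are orthogonal to the gradients of all constraints with a nonzero multiplier. With $\bar d_j=(d_{j-1}+d_{j+1})/2$, this means that
\[
d_j=0\ \text{ if }\nu_j>0,\qquad d_{j+1}=d_j\ \text{ if }\gamma_j\ne0,\qquad d_j=(1\pm\varepsilon_j)\bar d_j\ \text{ if }\pm p_j>0 .
\]

\subsection{Jerk constraints at low speed}

We first show that $b$ cannot keep increasing all the way from a slow node to a pinned one.

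\begin{lem}\label{lem:sturm}
Let $i$ be an interior node with $e_i=0$, $i+1\in\PP$ and $b_i<b_{i+1}$. Then $R_i>6$.
\end{lem}
\begin{proof}
Suppose that $R_i\le6$. By repeated use of Proposition~\ref{prop:free}, there is a first index $k>i$ with $w_k>23^2$, the nodes $i+1,\dots,k$ belong to $\PP$, and $b_i<b_{i+1}<\dots<b_k$. We may assume that $i$ is the last index before $k$ with $R_i\le6$.

Put $D=[D_{i-1}]_+$. Since $D\le w_i$ and $R_i\le6$, we have $D\le4$ and $w_i\le36$. Thus $w_{i+1}<42$, so $i+1<k$ and $R_{i+1}>6$. This implies $w_{i+1}>4$ and, by \eqref{eq:R}, $D_i>0$. Note that for $x\ge4$ we have $G(x)<\frac12$ and $\varepsilon<0.03$. Put $t=D_{i+1}$. We claim that
\begin{equation}\label{eq:start}
M_{i+1}+t^2/5\le8 .
\end{equation}
If $w_i\ge4$, then $t\le D+1$ and $m_{i+1}\le w_i+D+\frac34\le(v_i+1)^2$. So the left-hand side is at most $7-D^2/4+(D+1)^2/5\le8$. If $w_i<4$, then $D_i\le w_i+G_i\le\frac92$, so $t\le5$ and $m_{i+1}\le9$. This proves \eqref{eq:start}.

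For $i\le j<k$ put $q_j=b_k-b_j$, $\delta_j=b_{j+1}-b_j$ and, with $q_k=0$,
\[
H_j=\delta_jD_j+q_jG_{j+1}=q_jD_{j+1}-q_{j+1}D_j .
\]
Let $i<j<k$. Proposition~\ref{prop:P} gives $b_k\le B_k\le B_j$. So \eqref{eq:convex} and Lemma~\ref{lem:FV} give $\delta_j\ge\delta_{j-1}+V_jq_j$. Since $V_jD_j\ge G_j-G_{j+1}$ and $D_j=D_{j-1}+G_j$, it follows that $H_j\ge H_{j-1}$. Hence $H_j\ge q_i/M_{i+1}$ for $i\le j<k$, and
\[
\frac{q_i}{D_i}=\sum_{j=i}^{k-1}\frac{H_j}{D_jD_{j+1}}\ge\frac{q_i}{M_{i+1}}\sum_{j=i}^{k-1}M_{j+1}\Big(\frac1{D_j}-\frac1{D_{j+1}}\Big).
\]
Put $\tau=D_k-t$. Summing by parts and using \eqref{eq:G}, we obtain
\[
\frac{M_k}{D_k}\ge\sum_{j=i+1}^{k-1}\frac{M_{j+1}-M_j}{D_j}\ge\sum_{j=i+1}^{k-1}\frac{G_{j+1}}{2.06}=\frac{\tau}{2.06},
\]
that is, $\tau(\tau+t)\le2.06\,M_k$.

On the other hand, $M'\le G/2$ and $G$ is convex. So for $i<j<k$
\[
4(M_{j+1}-M_j)\le D_j(G_j+G_{j+1})=D_jD_{j+1}-D_{j-1}D_j .
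\]
We add these inequalities and use $t\le5$ and $4t\tau\le\tau^2+4t^2$:
\[
4(M_k-M_{i+1})\le(t+\tau)^2-t(t-G_{i+1})\le\tfrac65\,\tau(\tau+t)+\tfrac45t^2+\tfrac52 .
\]
With \eqref{eq:start} this gives $4M_k\le34.5+2.472\,M_k$, so $M_k<23$. This contradicts $M_k\ge v_k>23$.
\end{proof}

\begin{prop}\label{prop:speed}
We have $w_j>4$ for all $j\in\PP$. For every run $\{r,\dots,s\}$ of $\NN$, either $w_j>4$ on the run, or every $\db\in\TT$ vanishes on $\{r-1,\dots,s+1\}$.
\end{prop}
\begin{proof}
Since $D_{j-1}\le w_j$, the inequality $w_j\le4$ implies $R_j\le6$. The first claim therefore follows from Proposition~\ref{prop:free}, Lemma~\ref{lem:sturm} and symmetry. In particular, no node of $\PP$ is adjacent to an irregular node.

Consider a run of $\NN$. By \eqref{eq:gamma}, $\psi_s\le0$. Starting from $l=s+1$, increase $l$ as long as $l$ is a free interior node outside $\PP$ with $\gamma_l<0$. By \eqref{eq:gamma}, none of the nodes visited is in $\NN$. At a free node outside $\PP\cup\NN$ we have $\psi_l<\psi_{l-1}$, by \eqref{eq:flux} and Lemma~\ref{lem:irr}. The process can stop in two ways.
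\begin{itemize}
\item Either $l=n$ or $l$ is pinned. Then $d_{s+1}=d_l=0$ for all $\db\in\TT$.
\item Otherwise $l\in\PP$, or else $\gamma_l\ge0>\psi_l=\gamma_l-b_{l+1}$, which forces $l+1\in\PP$. We apply Lemma~\ref{lem:sturm} with $i=l-1$ or $i=l$, respectively. By \eqref{eq:R}, $R_r\ge R_{r+1}\ge\dots\ge R_i>6$, so $w_j>4$ on the run.
\end{itemize}
By symmetry, if the run contains a node with $w_j\le4$, then $d_{r-1}=d_{s+1}=0$. The equations $d_j=(1-\varepsilon_j)\bar d_j$ then force $\db=0$ on the run. This is immediate if $r=s$, and follows from the maximum principle if $r<s$, since then $0<\varepsilon_j\le\frac12$.
\end{proof}

\subsection{The Hessian of the Lagrangian}

\begin{prop}\label{prop:sosc}
Under \eqref{eq:mesh}, for every KKT point and every vector of multipliers, the Hessian of the Lagrangian of \eqref{eq:scaled} is positive definite on $\TT$.
\end{prop}
\begin{proof}
Let $\db\in\TT$, and let $\hat w,\hat d$ be the piecewise linear interpolants of $\wb,\db$ on $[1,n]$. Since $f=\int_1^n\hat w^{-1/2}$, the quadratic form equals $\frac34$ times
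\[
\int_1^n\Phi-\sum_{j\in\PP\cup\NN}L_j,\qquad\text{where}\quad \Phi=\hat w^{-5/2}\hat d^{\,2},\quad L_j=|p_j|\,m_j^{-5/2}\,\bar d_j^{\,2}.
\]
We bound the nonzero terms $L_j$ strictly, one at a time or in groups, by integrals of $\Phi$ over non-overlapping intervals. This is enough, because $\int\Phi>0$ when $\db\ne0$.

\emph{A bound on one cell.} Let $j\in\PP\cup\NN$, $\tilde\varepsilon=\varepsilon_j\operatorname{sign}p_j$, $\ell=1-\frac32\tilde\varepsilon$ and $\sigma=(w_{j+1}-w_{j-1})/(2m_j)\in[-1,1]$. For $|t|\le\frac12$,
\[
\hat w(j+t)/m_j=\ell+\sigma t+2\tilde\varepsilon\,(|t|-\tfrac14).
\]
This function has mean $\ell$, variance $(\sigma^2+\varepsilon^2)/12$ and third central moment $\tilde\varepsilon\sigma^2/16$. Since $x^{5/2}$ lies below its Taylor polynomials of degree three,
\begin{equation}\label{eq:E}
E_j:=\int_{j-1/2}^{j+1/2}\Big(\frac{\hat w}{m_j}\Big)^{5/2}\le\ell^{5/2}+\frac5{32}\ell^{1/2}(\sigma^2+\varepsilon^2)+\frac5{256}\ell^{-1/2}\tilde\varepsilon\sigma^2 .
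\end{equation}
The mean of $\hat d$ on the same cell is $(1+\frac34\tilde\varepsilon)\bar d_j$. By the Cauchy--Schwarz inequality, a nonzero $L_j$ is smaller than $\int_{j-1/2}^{j+1/2}\Phi$ as soon as
\begin{equation}\label{eq:cell}
|p_j|\,E_j<(1+\tfrac34\tilde\varepsilon)^2 .
\end{equation}

\emph{NAR constraints.} Let $j\in\NN$ with $L_j\neq0$. By Proposition~\ref{prop:speed}, $w_j>4$. By Lemma~\ref{lem:irr} the node is not irregular, and hence $\varepsilon<0.035$. Then \eqref{eq:E} gives $E_j<1.297$. By Proposition~\ref{prop:N},
\[
|p_j|E_j<\frac{0.7\cdot1.297}{0.965}<0.941<0.948<(1-\tfrac34\varepsilon)^2,
\]
which is \eqref{eq:cell}.

\emph{PAR constraints.} On $\PP$ we have $w_j>4$, so $\varepsilon<0.03$ and $G_j<\frac12$. Then \eqref{eq:B} and \eqref{eq:E} give
\begin{equation}\label{eq:PB}
B_j\le1+2.21\varepsilon<(1+\varepsilon)(1+\tfrac34\varepsilon)^2,\qquad E_j\le1-3.6\varepsilon+\tfrac5{32}\sigma^2 .
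\end{equation}
Fix a run $\{r,\dots,s\}$ of $\PP$. Put $Q_j=D_j^2-2(v_j+v_{j+1})$ and $Q=\max_{r-1\le j\le s}Q_j$. On the run,
\[
\sigma^2m_j^2\le\tfrac12(D_{j-1}^2+D_j^2)\le Q+v_{j-1}+2v_j+v_{j+1}\le Q+4\sqrt{m_j}.
\]
Thus $\sigma^2\le16\varepsilon+Q/m_j^2$, and
\begin{equation}\label{eq:EQ}
E_j\le1+\tfrac5{32}\,Q/m_j^2 .
\end{equation}
If $Q\le0$, then \eqref{eq:cell} holds at the free nodes by Proposition~\ref{prop:free} and \eqref{eq:PB}, while $L_j=0$ at the pinned ones. So we are done in this case.

Suppose that $Q>0$. On the run,
\[
Q_j-Q_{j-1}=(v_{j+1}-v_{j-1})\Big(\frac{v_{j+1}+v_{j-1}}{\sqrt{m_j}}-2\Big).
\]
The first factor has the sign of $D_j^2-D_{j-1}^2$, and the second is nonpositive. Since the slopes $D_{r-1},\dots,D_s$ increase, $Q$ is attained where $|D_j|$ is smallest. Hence all these slopes exceed $2$ in absolute value. Consecutive ones differ by less than $\frac12$, so by symmetry we may assume that
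\[
2<D_{r-1}<\dots<D_s,\qquad Q<D_{r-1}^2 .
\]
Let $k$ be the first pinned node of the run, which exists by Proposition~\ref{prop:free}.

Let $r\le j<k$ and $l=j-r+1$. By \eqref{eq:convex} and Lemma~\ref{lem:FV}, the sequence $b_{r-1},\dots,b_k$ is convex. As $b_{r-1}\le0$ and $b_k\le B_k\le B_j$, we get $b_j\le B_j\,l/(l+1)$. Moreover $m_j\ge w_j\ge lD_{r-1}$, so \eqref{eq:EQ} gives $E_j\le(l+1)/l$. Hence \eqref{eq:cell} holds at $j$.

It remains to bound $L_k,\dots,L_s$, which we treat as a group. On the run $\Delta d_j=-V_jd_j$, and $d_k=0$. If $k=s$ or $d_{k+1}=0$, all these terms vanish. Otherwise we scale $\db$ so that $d_{k+1}=1$, and then $d_{k-1}=-1$. The quantity $W_j=d_{j+1}D_{j-1}-d_jD_j$ satisfies $W_k>0$ and
\[
W_j-W_{j-1}=d_j\,(G_{j-1}-G_j-V_jD_{j-1}),\qquad k<j\le s,
\]
where the bracket is nonnegative. By induction $W_j>0$, so $d_j$ is increasing and concave from $k$ on. Thus $0<\hat d\,'\le1$ on $[k,s]$.

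We apply the Euler--Maclaurin formula on each unit interval. Since $\Phi(k)=\Phi'(k)=0$,
\begin{equation}\label{eq:EM}
\int_k^s\Phi=\sum_{k<j<s}\Big(\Phi(j)+\frac{\Phi'(j^+)-\Phi'(j^-)}{12}\Big)+\Big(\frac{\Phi(s)}2-\frac{\Phi'(s^-)}{12}\Big)+\int_k^sK\,\Phi^{(4)},
\end{equation}
where $K(j+t)=t^2(1-t)^2/24\in[0,\frac1{384}]$ for $0\le t\le1$, and $\Phi^{(4)}$ is taken piecewise. The $j$-th term of the sum equals
\[
\Phi(j)\Big(1-\frac{5G_j}{24w_j}-\frac{V_j}6\Big)\ge\Phi(j)(1-2\varepsilon)\ge\Phi(j)\frac{p_j\rho^5}{(1+\varepsilon)^2}=L_j .
\]
Here we used $G_j/w_j=4\varepsilon/\rho^2$, Proposition~\ref{prop:P} and \eqref{eq:PB}. Next, $\hat d\,'\le1\le d_s$ gives $\Phi'(s^-)\le2\Phi(s)$. So the term at $s$ is at least $\Phi(s)/3$. This is at least $L_s$, because \eqref{eq:last} gives $p_s\le\Psi(4)/2+\frac1{96}<\frac13$.

Finally, with $z=\hat w'\hat d/\hat w$,
\[
\Phi^{(4)}=\hat w^{-9/2}\,\hat w'^{\,2}\Big(\frac{3465}{16}z^2-315\,z\,\hat d\,'+105\,\hat d\,'^{\,2}\Big)\ge-10\,\hat w^{-9/2}\,\hat w'^{\,2},
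\]
as one sees by minimizing over $z$. Since $D_j\le w_j+\frac12$ and $w_j>4$, we have $\hat w'/\hat w\le\frac98$ on $[k,s]$. Hence the last integral in \eqref{eq:EM} is at least
\[
-\frac{10}{384}\cdot\frac98\cdot\frac25\,w_k^{-5/2}>-\frac1{24}\,w_k^{-5/2}\ge-\int_{k-1/2}^k\Phi .
\]
We conclude that $\sum_{j=k}^sL_j<\int_{k-1/2}^s\Phi$, which completes the proof.
\end{proof}

\section{A non-global local minimizer on a coarse grid}\label{sec:example}

\begin{prop}\label{prop:example}
For all $h,J>0$ there is an instance of Problem~\ref{prob} with
\[
\min_{2\le j\le n-1}\sqrt{u_j}=2^{-1/6}(h^2J)^{1/3}>0.89\,(h^2J)^{1/3}
\]
which has a KKT point that is a strict local minimizer and not a global one.
\end{prop}
\begin{proof}
We work in the units of \eqref{eq:scaled}, with $n=35$ and $a=1.4$. For $z\in\{0.4,\,0.6\}$ define $\wb(z)$ by
\[
w_1=0,\quad w_2=\frac z2+\frac1{\sqrt{2z}},\quad w_3=z,\quad w_4=\frac12,\quad w_j=2-z+1.4(j-5)\quad(5\le j\le11),
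\]
\[
w_{12}=11.2,\qquad (D_{12},\dots,D_{24})=(1.2,\,1.0,\,\dots,\,-1.2),\qquad D_{25}=\dots=D_{34}=-1.12 .
\]
Take $u_4=0.5$, $u_5=1.6$, $u_j=w_j$ for $j\ge12$, and $u_j=16$ at the other interior nodes. The smallest interior limit is $\frac12$, as required.

Both points are feasible. The velocity and acceleration constraints are clearly satisfied. The quantity $\Delta w_j\sqrt{m_j}$ equals $-1$ at node $2$ and $1$ at node $4$. Its absolute value is below $0.98$ at node $3$, below $0.65$ at node $5$, and at most $0.2\sqrt{16}$ elsewhere. Up to a constant, $f(\wb(z))$ equals
\[
\frac2{v_2}+\frac2{v_2+v_3}+\frac2{v_3+v_4}+\frac2{v_4+v_5}+\frac{2(v_{11}-v_5)}{1.4}+\frac2{v_{11}+v_{12}}.
\]
This is $8.3903\ldots$ for $z=0.4$ and $8.3806\ldots$ for $z=0.6$. So $\wb(0.4)$ is not a global minimizer.

At $\wb(0.4)$ we have $F_2=0.9356\ldots$, $F_3=1.3798\ldots$, $\varepsilon_2=2.7950\ldots$ and
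\[
\sum_{j=5}^{11}F_j=F_5^-+\frac{g(1.6)-g(10)}{1.4}+F_{11}^+=0.5495\ldots
\]
Equations \eqref{eq:stat} are solved by the following multipliers, all the others being zero:
\[
p_2=-\tfrac12F_2,\qquad \tfrac54p_4=F_3-\tfrac12(\varepsilon_2-1)F_2=0.5401\ldots,\qquad \nu_4=F_4+2p_4,
\]
\[
\nu_5=\sum_{j=5}^{11}F_j-\tfrac54p_4>0.009,\qquad \gamma_j=\sum_{i=j+1}^{11}F_i\ \ (5\le j\le10),\qquad \nu_j=F_j\ \ (12\le j\le34).
\]
They have the correct signs and belong to active constraints, so $\wb(0.4)$ is a KKT point. For these multipliers $\TT=\{0\}$. Hence the point is a strict local minimizer.
\end{proof}

Since KKT points are fixed points of $S$, both (i) and (ii) of Theorem~\ref{thm:main} fail for this instance. The best constant in \eqref{eq:mesh} therefore lies between $0.89$ and $30$.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The variables are the interior components. We first collect some properties of $S$.

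All sufficiently small positive vectors satisfy the inequalities defining $\Omega(\wb)$ strictly. At a point where $f$ is finite and some interior component vanishes, the derivative of $f$ towards such a vector is $-\infty$. So the minimizers of $f$ over $\Omega(\wb)$ belong to $\Omega_+$. The Hessian form $\frac34\int\hat w^{-5/2}\hat d^{\,2}$ shows that $f$ is strongly convex for $0<w_j\le u_j$. Hence $S(\wb)$ is unique, and there is $\alpha>0$ such that
\begin{equation}\label{eq:decrease}
f(\wb)-f(S(\wb))\ge\alpha\|\wb-S(\wb)\|^2,\qquad \wb\in\Omega_+ .
\end{equation}
Since Slater's condition holds, $S$ is continuous on $\Omega_+$ and the multipliers of the subproblem are locally bounded. The fixed points of $S$ are exactly the KKT points of \eqref{eq:scaled}. Along the sequence \eqref{eq:sca} the decrements of $f$ tend to zero, and by \eqref{eq:decrease} so do the steps.

\begin{lem}\label{lem:away}
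The interior components of $\wb^{(k)}$, $k\ge1$, are bounded away from zero.
\end{lem}
\begin{proof}
Fix $m_0>0$ with $g(m_0)\ge4\max_ju_j$, and let $\wb\in\Omega_+$. If $m_j(\wb)<m_0$, the linearized jerk constraints at $j$ hold for all $0\le\xb\le\ub$ with $m_j(\xb)\le2m_j(\wb)$. The other inequalities defining $\Omega(\wb)$, apart from $\xb\ge0$, have uniformly bounded coefficients and hold at the origin with a uniform slack. So there is $C=C(m_0)$ with the following property.
\begin{itemize}
\item[$(*)$] Let $\zb\in\Omega(\wb)$, $\xb\ge0$ and $\|\xb-\zb\|_\infty\le t<1/C$. If $m_j(\xb)\le2m_j(\wb)$ whenever $m_j(\wb)<m_0$, then $(1-Ct)\xb\in\Omega(\wb)$, and so $f(S(\wb))\le(1-Ct)^{-1/2}f(\xb)$.
\end{itemize}
Let $\wb=\wb^{(k)}$. We first apply $(*)$ with $\zb=\wb$, $t=w_j$, and $\xb$ obtained from $\wb$ by doubling $w_j$. Doubling lowers $f$ by at least a constant times $\sqrt{w_j}$, and $f$ is bounded along the sequence. So there are $c,t_0>0$ such that
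\[
f(\wb^{(k)})-f(\wb^{(k+1)})\ge c\,\big(w_j^{(k)}\big)^{1/2}\qquad\text{whenever } w_j^{(k)}\le t_0 .
\]
Since decrements and steps tend to zero, each interior component either tends to zero or eventually stays above $t_0$.

Let $I$ be the set of components of the first kind, and suppose that $I\ne\emptyset$. As $f$ is bounded along the sequence, no node of $I$ is adjacent to a node of $I\cup\{1,n\}$. Now reduce $m_0$ below $t_0/2$. For large $k$, the inequality $m_j(\wb)<m_0$ then implies $j\pm1\in I\cup\{1,n\}$. We apply $(*)$ with $\zb=\wb^{(k+1)}$, $t=\max_{j\in I}(2w_j+z_j)$, $x_j=2w_j$ on $I$, and $x_j=z_j$ elsewhere. This gives $f(\zb)\le f(\xb)+O(t)$. Put
\[
\Pi(\wb)=\sum_{j\in I}\Big(\frac2{w_{j-1}}+\frac2{w_{j+1}}\Big)\sqrt{w_j}.
\]
We expand $f(\zb)$ and $f(\xb)$ to first order in the square roots of the components in $I$, and use $z_{j\pm1}/w_{j\pm1}\to1$. The result is $\Pi(\zb)\ge(\sqrt2-o(1))\Pi(\wb)-O(t)$. Since $t=o(\Pi(\wb)+\Pi(\zb))$, the positive sequence $\Pi(\wb^{(k)})$ is eventually increasing. But it tends to zero, a contradiction.
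\end{proof}

Let $\wb^*$ be any KKT point and $f^*=f(\wb^*)$. A KKT point at which the Hessian of the Lagrangian is positive on the nonzero critical directions is a strict local minimizer \cite[Theorem~12.6]{NW}. Critical directions belong to $\TT$, so by Proposition~\ref{prop:sosc} this applies to $\wb^*$.

\begin{lem}\label{lem:contract}
There is $\kappa\in(0,1)$ such that $f(S(\wb))-f^*\le\kappa\,(f(\wb)-f^*)$ for all $\wb\in\Omega$ near $\wb^*$.
\end{lem}
\begin{proof}
Otherwise there is a sequence of feasible points $\wb\to\wb^*$, $\wb\ne\wb^*$, along which $\zb=S(\wb)$ satisfies $(f(\zb)-f^*)/(f(\wb)-f^*)\to1$. By continuity $\zb\to\wb^*$. Write the constraints of \eqref{eq:scaled} as $C_i\le0$, and let $\lambda$ be a vector of multipliers of the subproblem at $\wb$. Along a subsequence $\lambda\to\lambda^*$, and $\lambda^*$ is a vector of multipliers at $\wb^*$. Let $\TT$ be the corresponding space. Put $\xb=\wb-\wb^*$, $\yb=\zb-\wb^*$ and $r=\|\xb\|+\|\yb\|$.

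Far enough along the sequence, if $\lambda_i>0$ or $\lambda_i^*>0$, then $C_i(\wb^*)=0$ and $C_i(\wb)+\nabla C_i(\wb)^\top(\yb-\xb)=0$. For these constraints we thus have
\begin{equation}\label{eq:tangent}
\nabla C_i(\wb^*)^\top\yb=O(r^2).
\end{equation}
By stationarity at $\wb^*$, it follows that $\nabla f(\wb^*)^\top\yb=O(r^2)$, and so $f(\zb)-f^*=O(r^2)$. Hence $f(\wb)-f(\zb)=o(r^2)$, and \eqref{eq:decrease} gives $\xb-\yb=o(r)$. Along a subsequence, $\xb/r$ and $\yb/r$ therefore have a common limit $\db\ne0$. By \eqref{eq:tangent}, $\db\in\TT$.

The difference of the two stationarity conditions is
\[
\nabla f(\zb)-\nabla f(\wb^*)+\sum_i\lambda_i\big(\nabla C_i(\wb)-\nabla C_i(\wb^*)\big)+\sum_i(\lambda_i-\lambda_i^*)\nabla C_i(\wb^*)=0 .
\]
We multiply by $\yb/r^2$ and pass to the limit. By \eqref{eq:tangent} the last sum disappears, and we obtain $\db^\top\big(\nabla^2f(\wb^*)+\sum_i\lambda_i^*\nabla^2C_i(\wb^*)\big)\db=0$. This contradicts Proposition~\ref{prop:sosc}.
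\end{proof}

We can now prove the theorem. Choose $r>0$ so small that the feasible points within distance $r$ of $\wb^*$ belong to $\Omega_+$, satisfy Lemma~\ref{lem:contract}, and have $f>f^*$ unless they equal $\wb^*$. Choose $r'<r$ such that $\|\wb-\wb^*\|<r'$ implies $\|S(\wb)-\wb^*\|\le r$. Choose $\eta>f^*$ such that $f>\eta$ at all feasible points with $r'\le\|\wb-\wb^*\|\le r$. Then
\[
\{\wb\in\Omega:\ \|\wb-\wb^*\|<r',\ f(\wb)<\eta\}
\]
is a neighbourhood of $\wb^*$ in $\Omega_+$ which $S$ maps into itself. By Lemma~\ref{lem:contract}, every sequence \eqref{eq:sca} which enters it converges to $\wb^*$. Since $S$ is continuous, the basin of attraction of each KKT point is open in $\Omega_+$.

By Lemma~\ref{lem:away}, every sequence \eqref{eq:sca} has an accumulation point in $\Omega_+$. Since the steps tend to zero, this is a fixed point of $S$, hence a KKT point, and the sequence converges to it. The basins thus form a partition of $\Omega_+$ into nonempty open sets. But $\Omega_+$ is connected, because it is invariant under $\wb\mapsto t\wb$ for $0<t\le1$ and contains a box $(0,\delta]^{n-2}$. So there is exactly one KKT point, and (ii) holds.

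A global minimizer exists, since $\Omega$ is compact and $f$ is lower semicontinuous. Let $\wb$ be any local minimizer with $f(\wb)<\infty$, and suppose that $w_j=0$ at an interior node. Raise $w_j$ to a small value $t>0$ and multiply the whole vector by $1-Ct$. For a large constant $C$ the result is feasible, because the constraint functions $w_i$, $|D_i|$ and $(\Delta w_i)^2m_i$ are locally Lipschitz and positively homogeneous. The first operation lowers $f$ by a quantity of order $\sqrt t$ and the second raises it by $O(t)$, a contradiction. So $\wb\in\Omega_+$. Since $\wb$ locally minimizes the convex function $f$ over $\Omega(\wb)$, we have $S(\wb)=\wb$, and hence $\wb=\wb^*$. This proves (i).

Finally, the first statement of (iii) follows from (ii) and Lemma~\ref{lem:contract}. By \eqref{eq:decrease} the steps are then $O(\kappa^{k/2})$, and summing them gives the second statement. \qed

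\section{Proof of Lemma \ref{lem:irr}}\label{app:irr}

Let $j$ be irregular, and write $m,\varepsilon,\rho$ for the values at $j$, so that $\rho^2=1+2\varepsilon>3$. Since $n\ge4$, the node has at least one interior neighbour. Let $i$ be any such neighbour. By symmetry we may take $i=j+1$. Put $t=w_{i+1}/m$. Since $w_i\le2m$, the PAR constraint at $i$ gives
\[
(\rho^2+t-4)\sqrt{\rho^2+t}\le2\sqrt2\,(\rho^2-1).
\]
This fails if $t\ge4$, because $\rho^2\sqrt{\rho^2+4}>2\sqrt2(\rho^2-1)$. It also fails if $\rho\ge15/4$, because then $\rho(\rho^2-4)>2\sqrt2(\rho^2-1)$. So $t<4$ and $\rho<15/4$. In particular $1<\varepsilon<7$, so $0.1<m<0.4$ and $w_j=m+g(m)/2<2$.

By \eqref{eq:N}, $e_j\le(\varepsilon-1)F_j/2$. By convexity of $\varphi(\sqrt{\,\cdot\,})$, we have $F_j\le y_j(1+\varphi(\sqrt2/\rho))$. On the other hand, $F_i$ is decreasing in $w_i\le2m$ and in $w_{i+1}<4m$. These facts give
\begin{equation}\label{eq:irr}
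\frac{e_j}{\varepsilon}\le\frac{\rho^2-3}{\rho^3}+\frac{\rho-3/\rho}{(\rho+\sqrt2)^2},\qquad\quad
\frac{F_i}{\varepsilon}\ge\frac{2\sqrt2}{(2+\sqrt2)^2}+\frac{2\sqrt2}{(\rho+\sqrt2)^2}.
\end{equation}
We have $(\rho^2-3)/\rho^3\le\frac29$, $\rho-3/\rho<2\sqrt2+0.13$ and $(\rho+\sqrt2)^2>9$. Since
\[
\frac29+\frac{0.13}9<0.24<\frac{2\sqrt2}{(2+\sqrt2)^2},
\]
it follows that $e_j<F_i$. This proves the lemma unless $i+1$ is irregular too.

In that case \eqref{eq:Nfacts} gives $w_{i+1}\ge3\cdot4^{-2/3}=3\varepsilon^{2/3}m$. Then $t<4$ implies $\varepsilon<1.54$ and $\rho<2.02$, and \eqref{eq:irr} gives $e_j<0.2\,\varepsilon<F_i/2$. By symmetry $e_{i+1}<F_i/2$ as well. \qed

\end{document}
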